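# The sharp one-point mixing rate for asymptotic linearity of $M$-estimators with Hölder estimating functions

Claude

*Autonomous unpublished manuscript*

SUMMARY

Pandhare and Ramanathan (2018) derive a focused information criterion from the asymptotic linearity of $M$-estimators. They assume a decay rate, the same for every parameter dimension $k$, for the mixing coefficient $\alpha_n$ between one observation and the distant future. We show that the required rate depends on $k$, and we determine it. Suppose that the criterion has a $\gamma$-Hölder gradient, $0\le\gamma<1$, where $\gamma=0$ means a Lipschitz criterion differentiable at the true value. Suppose also that its envelope has $b>2$ moments, that the population maximum is nondegenerate, and that $\alpha_n=O(n^{-a})$ with $a>b/(b-2)$. Consistent maximizers are then guaranteed to be asymptotically linear if and only if $a>a_*=k(1-\gamma)/\{4(1+\gamma)\}$. For $a<a_*$, their exact worst-case rate is $n^{-a/(2a_*)}$. For arbitrary consistent roots of the estimating equation and $\gamma>0$, the same holds with $a_*=k(1-\gamma)/(4\gamma)$. In particular, the assumption of Pandhare and Ramanathan covers maximizers of Lipschitz criteria exactly when $k\le12$. The lower bounds persist when the single observation is replaced by any fixed number of observations. For $\gamma>0$, they do not extend to Rosenblatt's coefficient.

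## 1. INTRODUCTION

The focused information criterion FIC of Claeskens and Hjort (2003) ranks models by the estimated limiting mean squared error of a chosen focus parameter. It is meaningful only when the estimator in each candidate model has a linear expansion at the scale $n^{-1/2}$. Pandhare and Ramanathan (2018), henceforth PR, extend the criterion to $M$-estimators for stationary processes, and their Lemma 1 asserts this expansion. Their dependence condition A4 is

$$\sum_n n^2\alpha_n^{1-2/b}<\infty\ \text{ for some } b>2,\qquad \alpha_n=\alpha\{\sigma(X_0),\sigma(X_n,X_{n+1},\ldots)\}. \tag{1}$$

We ask how far this condition can be weakened.

The coefficient in (1) has a single observation on one side, so it is no larger than Rosenblatt's coefficient. Up to the direction of time, it is the coefficient under which Dedecker and Rio (2000) obtain the central limit theorem. Its versions with a fixed number of observations underlie the usual moment inequalities for mixing sequences; see Rio (2017).

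For independent data, maximizers of Lipschitz criteria are asymptotically linear under conditions that do not involve the dimension $k$ (van der Vaart, 2000, Theorem 5.23). The bracketing theorem of Doukhan et al. (1995) gives a dimension-free rate under absolute regularity, and geometric strong mixing is treated in arXiv:2612.26461. Under polynomial strong mixing, the equicontinuity theorems of Andrews and Pollard (1994), Hansen (1996) and Mohr (2017) need an exponent that grows with $k$. For a bounded Lipschitz constant and $\alpha_n=O(n^{-a})$, the best condition that we know from published results is $a>\max(1,k/2)$. It follows from the moment inequalities in Rio (2017) and Kolmogorov's chaining. We know of no earlier lower bound showing that growth in $k$ is needed.

We prove that, for the coefficient in (1), the correct replacement for $k/2$ is $k/4$. For $1<a<k/4$, averages at any fixed parameter value still converge at rate $n^{-1/2}$, yet the estimator can converge at exactly the slower rate $n^{-2a/k}$. We find the corresponding threshold and rate for every Hölder exponent $\gamma\in(0,1)$ of the estimating function, both for maximizers and for roots. Thus (1) is stronger than necessary in low dimensions and insufficient in high dimensions.

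Both bounds come from a factor $N^{1/2}$ that separates strong mixing from absolute regularity when $N$ alternatives have to be distinguished. This separation is due to Bradley (1983); see also Dehling (1983). For the upper bound we combine the Hilbert space covariance inequality of Dehling and Philipp (1982) with a martingale decomposition in the spirit of Maxwell and Woodroofe (2000) and Cuny (2017). For the lower bound we hide a persistent bias in one of many small bumps of the criterion.

Section 2 gives the assumptions, and Sections 3 and 4 give the two bounds. Section 5 applies them to the FIC. The empirical process estimates are proved in the Appendix.

## 2. PRELIMINARIES

### 2·1. *Notations and assumptions*

Let $\{X_t\}$ be strictly stationary and put $\mathscr G_t=\sigma(X_t,X_{t+1},\ldots)$. For two $\sigma$-fields, $\alpha(\mathscr A,\mathscr B)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathscr A$, $B\in\mathscr B$. Define

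$$\alpha_n^{(m)}=\sup_{t_1<\cdots<t_m}\alpha\{\sigma(X_{t_1},\ldots,X_{t_m}),\mathscr G_{t_m+n}\},\qquad \bar\alpha_n=\sup_m\alpha_n^{(m)}.$$

Thus $\alpha_n=\alpha_n^{(1)}$, and $\bar\alpha_n$ is Rosenblatt's coefficient. All these sequences are nonincreasing in $n$.

Write $P_nf=n^{-1}\sum_{t=1}^nf(X_t)$ and $Pf=Ef(X_0)$. The Euclidean and $\ell_p$ norms are $|\cdot|$ and $|\cdot|_p$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Positive constants $c,C$ may change from line to line. Let $U\subset\mathbb R^k$ be a ball centred at $\theta_0$, and let $K\ge0$ be a measurable function on the sample space.

*Assumption* 1 (*B1*). For some $b>2$ and $a>b/(b-2)$, $PK^b<\infty$ and $\alpha_n=O(n^{-a})$.

*Assumption* 2 (*B2, roots*). For some $0<\gamma<1$ and all $\theta,\theta'\in U$, the $\mathbb R^k$-valued function $\psi$ satisfies

$$|\psi(x,\theta_0)|\le K(x),\qquad|\psi(x,\theta)-\psi(x,\theta')|\le K(x)|\theta-\theta'|^\gamma. \tag{2}$$

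The map $\theta\mapsto P\psi(\cdot,\theta)$ vanishes at $\theta_0$ and has a nonsingular derivative $H$ there. The estimator $\hat\theta$ is consistent, and $P_n\psi(\cdot,\hat\theta)=o_P(n^{-1/2})$.

*Assumption* 3 (*B3, maximizers*). The criterion $M(x,\cdot)$ satisfies one of the following.

* It has a gradient $\psi$ on $U$ that obeys (2) for some $0<\gamma<1$.
* It is $K(x)$-Lipschitz on $U$ and, for almost every $x$, differentiable at $\theta_0$ with gradient $\psi(x,\theta_0)$. In this case we set $\gamma=0$.

For a negative definite matrix $H$,

$$P\{M(\cdot,\theta)-M(\cdot,\theta_0)\}=\tfrac12(\theta-\theta_0)^{\rm T}H(\theta-\theta_0)+o(|\theta-\theta_0|^2).$$

The estimator $\hat\theta$ is consistent and maximizes $P_nM(\cdot,\theta)$ over $U$ up to $o_P(n^{-1})$.

Assumptions B2 and B3 are alternatives. To treat them together, set

$$\sigma=\begin{cases}\gamma&\text{under B2},\\1+\gamma&\text{under B3},\end{cases}\qquad a_*=\frac{k(1-\gamma)}{4\sigma}.$$

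The exponent $\sigma+1-\gamma$ equals 1 for roots and 2 for maximizers. The property under study is

$$\hat\theta-\theta_0=-H^{-1}P_n\psi(\cdot,\theta_0)+o_P(n^{-1/2}). \tag{3}$$

### 2·2. *Discussion of assumptions*

PR describe an $M$-estimator both as an optimizer and as a root. We cover both descriptions because they have different thresholds. PR ask only that $\psi(x,\cdot)$ be continuous, and $\gamma$ quantifies that continuity. The case $\gamma=0$ of B3 is the setting of Theorem 5.23 of van der Vaart (2000), and it allows discontinuous estimating functions.

Assumption B1 is the usual polynomial condition for a scalar central limit theorem with $b$ moments. By Davydov's covariance inequality, it gives

$$n\operatorname{var}(P_nf)\le C(P|f|^b)^{2/b}. \tag{4}$$

When $K$ is bounded, B1 requires only $a>1$. Under B3, dominated convergence gives $P\psi(\cdot,\theta_0)=0$. Hence the linear term in (3) is $O_P(n^{-1/2})$ in both settings.

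## 3. ASYMPTOTIC THEORY

Set

$$\rho_n=n^{-1/2}\Big(1+\sum_{t=1}^nt^{-1/2}\alpha_t^{2\sigma/k}\Big),\qquad\varepsilon_n=\rho_n^{1/(1-\gamma)}.$$

THEOREM 1. *Under B1 and either B2 or B3, $\hat\theta-\theta_0=O_P(n^{-1/2}+\varepsilon_n)$. Moreover, (3) holds in each of the following cases:*

(i) *$\gamma>0$ and $\alpha_n=o(n^{-a_*})$;*

(ii) *$\gamma=0$ and $\sum_nn^{-1/2}\alpha_n^{2/k}<\infty$.*

*Proof.* Take $\theta_0=0$ and write $\bar\psi=P_n\psi(\cdot,0)$. Define the remainder

$$R(x,\theta)=\begin{cases}\psi(x,\theta)-\psi(x,0)&\text{under B2},\\M(x,\theta)-M(x,0)-\theta^{\rm T}\psi(x,0)&\text{under B3}.\end{cases}$$

Choose $r_0$ with $[-r_0,r_0]^k\subset U$. For $r\le r_0$, each component of $h\mapsto r^{-\sigma}R(x,rh)$ satisfies the hypothesis of Theorem A1 in the Appendix, with envelope $CK$. Therefore

$$EW_n(r)\le C\rho_nr^\sigma,\qquad W_n(r)=\sup_{|\theta|\le r\wedge r_0}|(P_n-P)R(\cdot,\theta)|,$$

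for every $r>0$.

Let $r_n\ge n^{-1/2}$ be any sequence with $\varepsilon_n=o(r_n)$, and put $T_n=\sum_{i\ge0}(2^{i-1}r_n)^{-(\sigma+1-\gamma)}W_n(2^ir_n)$. Then $ET_n\le C(\varepsilon_n/r_n)^{1-\gamma}\to0$. Hence, for all $|\theta|\le r_0$,

$$|(P_n-P)R(\cdot,\theta)|\le T_n(r_n\vee|\theta|)^{\sigma+1-\gamma},\qquad T_n=o_P(1). \tag{5}$$

Under B2 this gives

$$\bar\psi+H\hat\theta=o_P(r_n+|\hat\theta|). \tag{6}$$

Under B3 it gives, for any random $\theta$ tending to zero in probability,

$$P_n\{M(\cdot,\theta)-M(\cdot,0)\}=\theta^{\rm T}\bar\psi+\tfrac12\theta^{\rm T}H\theta+o_P(r_n^2+|\theta|^2). \tag{7}$$

At $\theta=\hat\theta$, the left side of (7) is at least $-o_P(n^{-1})$. In either setting it follows that $\hat\theta=O_P(r_n)$. This holds whenever $r_n/(n^{-1/2}+\varepsilon_n)\to\infty$, however slowly, so the first assertion is proved.

In case (i), $\alpha_t^{2\sigma/k}=o(t^{-(1-\gamma)/2})$. Since $\gamma>0$, we get $\rho_n=o(n^{-(1-\gamma)/2})$, and we may take $r_n=n^{-1/2}$. For roots, (6) is then (3). For maximizers, subtract (7) at $\tilde\theta=-H^{-1}\bar\psi$ from (7) at $\hat\theta$. The result is

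$$\tfrac12(\hat\theta-\tilde\theta)^{\rm T}H(\hat\theta-\tilde\theta)\ge-o_P(n^{-1}),$$

which proves (3).

In case (ii), $\varepsilon_n=\rho_n=O(n^{-1/2})$, so $\hat\theta=O_P(n^{-1/2})$. Differentiability at zero gives $\sup_{h\in[-1,1]^k}|r^{-1}R(x,rh)|\to0$ as $r\to0$, for almost every $x$. The second part of Theorem A1 yields $W_n(cn^{-1/2})=o_P(n^{-1})$ for each $c$. Thus (7) holds at $\hat\theta$ and $\tilde\theta$ with error $o_P(n^{-1})$, and the same subtraction applies. □

*Remark* 1. Suppose that $\alpha_n=O(n^{-a})$ as in B1. If $a>a_*$, then (i) or (ii) holds. If $a<a_*$, then $2a\sigma/k<1/2$, and Theorem 1 gives $\hat\theta-\theta_0=O_P(n^{-a/(2a_*)})$.

*Remark* 2. If the process is also ergodic, (3) and the central limit theorem of Dedecker and Rio (2000) give asymptotic normality with covariance $H^{-1}\Sigma H^{-\rm T}$. Here $\Sigma$ is the sum of the autocovariances of $\psi(X_t,\theta_0)$ over all lags. The formulae of PR keep only lag zero, which is correct when these variables are uncorrelated.

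## 4. THE LOWER BOUND

### 4·1. *The process and the criterion*

Fix $k$, $\gamma$ and one of the settings B2 and B3. Let $a_n$ be a positive nonincreasing sequence tending to zero. The construction has a tuning exponent $a'\in(0,a_*]$ and probabilities $p_s\in(0,1]$. The main choice is $a'=a_*$ and $p_s=1$. Put

$$r_s=2^{-s},\qquad\delta_s=r_s^{1+4a'/k},\qquad L_s=\#\{n\ge1:a_n\ge r_s^{2a'}\},\qquad\nu=4\sigma(a_*-a')/k.$$

Then $0\le\nu<1$ and

$$\delta_s^\sigma=r_s^{\sigma+1-\gamma-\nu}. \tag{8}$$

We use only stages $s\ge s_0$, with $s_0$ large. For these, $L_s\ge1$, and the annulus $r_s/2<|\theta|<r_s$ contains $2N_s$ disjoint closed balls of radius $\delta_s$, where $N_s\ge cr_s^{-4a'}$. Denote their centres by $u^\pm_{s,j}$, $j\le N_s$.

For every stage $s$ and time $t\in\mathbb Z$, draw the following variables, all independently:

* a priority, uniform on $[0,1]$;
* an index, uniform on $\{1,\ldots,N_s\}$;
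* a mark, equal to $1$ or $-1$ with probability $p_s/2$ each, and to $0$ otherwise;
* fair signs $\omega_{s,j,t}$, $j\le N_s$.

The *leader* at time $t$ is the time in $(t-L_s,t]$ with the highest stage-$s$ priority. Let $J_{s,t}$ and $e_{s,t}$ be the index and mark of the leader. Set

$$v_{s,j,t}=\begin{cases}e_{s,t}&\text{if }j=J_{s,t}\text{ and }e_{s,t}\ne0,\\\omega_{s,j,t}&\text{otherwise}.\end{cases}$$

Thus at most one of the $N_s$ signs is held fixed, and it stays fixed while the leader does not change. The leader is constant over $l\le L_s$ consecutive times exactly when the highest priority in the union of their windows lies in the intersection. This has probability

$$(L_s-l+1)/(L_s+l-1). \tag{9}$$

Independently, let $Z_t$ be independent $k$-vectors whose coordinates are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Let $U$ be the closed unit ball. Under the parameter value $\theta\in U$, we observe $X_t=(\theta+Z_t,v_t)$, where $v_t=(v_{s,j,t})_{s,j}$. The true value is $\theta_0=0$. The process is a factor of an independent, identically distributed sequence, so it is stationary and ergodic.

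Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. For $x=(y,v)$, define $M(x,\theta)=\theta^{\rm T}y-\tfrac12|\theta|^2+G(v,\theta)$, where

$$G(v,\theta)=3\sum_{s,j}v_{s,j}\,\delta_s^{1+\gamma}\Big\{\chi\Big(\frac{\theta-u^+_{s,j}}{\delta_s}\Big)-\chi\Big(\frac{\theta-u^-_{s,j}}{\delta_s}\Big)\Big\}.$$

The sum is locally finite away from zero. Since $\delta_s=o(r_s)$, it is also differentiable at zero, with gradient zero. Let $\psi$ be the gradient of $M$.

The bumps have disjoint supports, so at most two of them contribute to a difference between two points. Their Lipschitz constants are uniformly bounded. For $\gamma>0$, so are the $\gamma$-Hölder constants of their gradients. The smoothness conditions of B2 or B3 therefore hold with constant $K$. Every $v_{s,j,t}$ has mean zero, so $PM(\cdot,\theta)=-|\theta|^2/2$ and $H=-I$. The linear term in (3) is the sample mean $\bar Z$.

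Under B3, let $\hat\theta$ be any global maximizer of $P_nM$ on $U$. Under B2, let it be a root of $P_n\psi$ in $U$ of largest norm, and zero if there is no root. The ergodic theorem and equicontinuity give uniform convergence of $P_nM$ and, when $\gamma>0$, of $P_n\psi$. Both estimators are therefore consistent. A root exists with probability tending to one, because the maximizer is eventually interior.

### 4·2. *The mixing coefficients*

LEMMA 1. *For all $m$ and $n$, $\alpha_n^{(m)}\le C2^ma_n$, and the same bound holds with time reversed. If $\sum_sp_s<\infty$, the process is absolutely regular.*

*Proof.* Fix a stage $s$ and distinct times $t_1,\ldots,t_m$. Let $A$ be an event determined by the stage-$s$ signs at these times. Let $A'$ be determined by the stage-$s$ signs at other times. These events are conditionally independent given $\mathscr J=\sigma(J_{s,t},e_{s,t}:t\in\mathbb Z)$.

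Expand $1_A$ in the Walsh basis of the discrete cube:

$$1_A=\sum_Sc_S\prod_{(j,i)\in S}v_{s,j,t_i},\qquad\sum_Sc_S^2\le1.$$

Given $\mathscr J$, the signs are independent. The sign with index $J_{s,t_i}$ at time $t_i$ has mean $e_{s,t_i}$, and all the others have mean zero. Hence

$$P(A\mid\mathscr J)-c_\emptyset=\sum_{\emptyset\ne I\subseteq\{1,\ldots,m\}}c_{S(I)}\prod_{i\in I}e_{s,t_i},\qquad S(I)=\{(J_{s,t_i},i):i\in I\}.$$

Each $J_{s,t}$ is uniform, so $S(I)$ takes any given value with probability at most $1/N_s$. Consequently $Ec_{S(I)}^2\le1/N_s$, and

$$|P(A\cap A')-P(A)P(A')|\le E|P(A\mid\mathscr J)-c_\emptyset|\le2^mN_s^{-1/2}.$$

Stage $s$ has no dependence at lags $n\ge L_s$. The stages are independent, and $\alpha$ is subadditive over independent pairs of $\sigma$-fields (Bradley, 2005, Theorem 5.1). Thus

$$\alpha_n^{(m)}\le C2^m\sum_{s:L_s>n}r_s^{2a'}\le C2^ma_n,$$

because the series is geometric and each of its terms is at most $a_n$. The argument does not use the direction of time.

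For the last assertion, replace all underlying variables at times $t\le0$ by independent copies. The resulting observations at times $t\ge n$ have the original law and are independent of the original past. They differ from the original observations only if, for some $s$ with $L_s>n$, either version has $e_{s,t}\ne0$ for some $t\in[1,L_s]$.

By (9), the leader changes in one step with probability $2/(L_s+1)$. The expected number of leaders during $[1,L_s]$ is therefore at most 3, and their marks are independent of the priorities. The coefficient of absolute regularity is at most the probability that the coupling fails, and so is at most $6\sum_{s:L_s>n}p_s\to0$. □

### 4·3. *The displacement of the estimator*

Write $\bar v_{s,j}=n^{-1}\sum_{t=1}^nv_{s,j,t}$.

LEMMA 2. *If $|\bar v_{s,j}|\ge r_s^\nu$ for some $j$, and $|\bar Z|\le r_s/10$, then $|\hat\theta|\ge r_s^{2/(2-\nu)}/4$.*

*Proof.* Of the two centres $u^\pm_{s,j}$, let $u$ be the one whose bump has a positive coefficient in $P_nM$.

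Under B2, (8) shows that this bump has height at least $3\delta_sr_s$. On its ball, the gradient of $\theta^{\rm T}\bar Z-|\theta|^2/2$ has norm less than $2r_s$. So $P_nM$ is larger at $u$ than anywhere on the boundary of the ball. It has an interior maximum there, which is a root of norm greater than $r_s/2$.

Under B3, the height is at least $3r_s^2$, so

$$P_nM(\cdot,u)\ge(3-1/2-1/10)r_s^2>2r_s^2.$$

Also by (8), $|G(v,\theta)|\le3(2|\theta|)^{2-\nu}$ for all $\theta$. For $|\theta|\le r_s^{2/(2-\nu)}/4$, this gives $P_nM(\cdot,\theta)\le(1/40+3/2)r_s^2<2r_s^2$. No such $\theta$ is a maximizer. □

THEOREM 2. *Fix $k$, $\gamma$ and the setting B2 or B3. Let $a_n>0$ be nonincreasing and tend to zero. There are a stationary ergodic process with $\alpha_n^{(m)}\le C2^ma_n$ for all $m,n$, and an estimator in that setting with constant $K$, with the following properties.*

(i) *If $\limsup_nn^{a_*}a_n>0$, then (3) fails.*

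(ii) *If $a_n=n^{-a}$ with $0<a<a_*$, then*

$$\lim_{c\downarrow0}\liminf_{n\to\infty}P\big(|\hat\theta-\theta_0|\ge cn^{-a/(2a_*)}\big)=1.$$

(iii) *For $a_n$ as in* (ii) *and any $\kappa>a/(2a_*)$, the example can instead be chosen absolutely regular, with $P(|\hat\theta-\theta_0|\ge n^{-\kappa})\to1$.*

*Proof.* For (i) and (ii), take $a'=a_*$ and $p_s=1$, so that $\nu=0$. Fix an integer $T\ge2$. For large $n$, let $s$ be the first stage with $r_s^{2a_*}\le a_{Tn}$. Then

$$L_s\ge Tn,\qquad r_s>\tfrac12a_{Tn}^{1/(2a_*)}.$$

By (9), the leader is constant on $[1,n]$ with probability at least $(T-1)/(T+1)$. In that event $|\bar v_{s,j}|=1$ for some $j$. Lemma 2 and independence give

$$P\big(|\hat\theta|\ge r_s/4,\ |\hat\theta-\bar Z|\ge r_s/8\big)\ge\frac{T-1}{T+1}\,P(|\bar Z|\le r_s/10). \tag{10}$$

In (i), take $T=2$. Monotonicity gives $\limsup n^{a_*}a_{2n}>0$, so $r_s\ge cn^{-1/2}$ along a subsequence. By the central limit theorem for $\bar Z$, the right side of (10) is bounded away from zero along it. This contradicts (3).

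In (ii), $r_s>(Tn)^{-a/(2a_*)}/2$ and $n^{1/2}r_s\to\infty$. The right side of (10) tends to $(T-1)/(T+1)$. Now let $T\to\infty$.

For (iii), take $a'\in(a,a_*)$ so close to $a_*$ that $2\nu/3<4a'$, and set $p_s=r_s^{\nu/3}$. The process is absolutely regular by Lemma 1. Here $L_s=\lfloor r_s^{-2a'/a}\rfloor$, so we can choose $s=s(n)$ with $n\asymp L_sr_s^{-2\nu/3}$. In particular, $n^{-1/2}=o(r_s)$.

The sample contains at least $cr_s^{-2\nu/3}$ intervals of length $\lceil L_s/2\rceil$, separated by gaps of length $L_s$. By (9), each has a constant leader with nonzero mark with probability at least $p_s/3$, independently of the others. Since $p_sr_s^{-2\nu/3}\to\infty$, such an interval exists with probability tending to one. Let $j$ be the index of the leader of the first one.

The choice of this interval does not involve the indices. Any other leader therefore has index $j$ with probability $1/N_s$, and by Markov's inequality such leaders contribute $O_P(N_s^{-1})$ to $\bar v_{s,j}$. The signs $\omega_{s,j,t}$ contribute $O_P(n^{-1/2})$. Thus, with probability tending to one,

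$$|\bar v_{s,j}|\ge cr_s^{2\nu/3}-O_P(r_s^{4a'}+n^{-1/2})\ge r_s^\nu,\qquad|\bar Z|\le r_s/10.$$

Lemma 2 gives $|\hat\theta|\ge cn^{-\kappa'}$ with $\kappa'=\{2/(2-\nu)\}/(2a'/a+2\nu/3)$. As $a'\uparrow a_*$, we have $\kappa'\to a/(2a_*)$, so $a'$ can be chosen with $\kappa'<\kappa$. □

COROLLARY 1. *Fix $k$, $\gamma$, $b>2$ and the setting B2 or B3. Consider all stationary processes with $\alpha_n=O(a_n)$, and all estimators in that setting with $PK^b<\infty$.*

(i) *Let $a_n=n^{-a}$ with $a>b/(b-2)$. Then (3) holds throughout the class if and only if $a>a_*$. If $a<a_*$, the error is always $O_P(n^{-a/(2a_*)})$, and it has exactly this order in probability for one member of the class.*

(ii) *Let $\gamma>0$ and $a_*>b/(b-2)$, and let $a_n>0$ be any nonincreasing sequence tending to zero. Then (3) holds throughout the class if and only if $a_n=o(n^{-a_*})$.*

*Both statements remain true if $\alpha_n^{(m)}=O(a_n)$ is required for every fixed $m$.*

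*Proof.* Combine Theorem 1, Remark 1 and Theorem 2. □

## 5. THE FOCUSED INFORMATION CRITERION

Besides (1), PR assume that the process is real valued, stationary, bounded and centred (A1–A3). They also assume that $\theta\mapsto P\psi(\cdot,\theta)$ is locally a smooth homeomorphism with invertible derivative (A5), and that the conditional densities are differentiable in quadratic mean (A6).

COROLLARY 2. (i) *Assume (1), $PK^b<\infty$ for the same $b$, and B2 or B3. Then (3) holds provided that*

$$k\le\frac{12\gamma}{1-\gamma}\ \text{ for roots},\qquad k\le\frac{12(1+\gamma)}{1-\gamma}\ \text{ for maximizers}. \tag{11}$$

(ii) *If (11) fails, there are a model satisfying A1–A6 of PR and an estimator in the given setting with $n^{1/2}|\hat\theta-\theta_0|\to\infty$ in probability. This holds under $\theta_0$ and under every local alternative $\theta_0+n^{-1/2}\delta$. The process is absolutely regular, and $\psi$ is bounded, continuous in $\theta$ and Fisher consistent.*

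*Proof.* Condition (11) says that $a_*\le3$. Since $\alpha_n$ is nonincreasing, (1) implies $\alpha_n=O(n^{-a})$ with $a=3b/(b-2)>3$. Part (i) follows from Remark 1.

For (ii), we have $a_*>3$. If $\gamma=0$, replace it by a positive value so small that $a_*>3$ still holds. The resulting criterion remains Lipschitz. Apply Theorem 2(iii) with $3<a<a_*$ and $a/(2a_*)<\kappa<1/2$. Then (1) holds for large $b$.

Under the parameter value $\theta'$, the mean of $\psi(\cdot,\theta)$ is $\theta'-\theta$. This gives Fisher consistency and A5. The law of $\{v_t\}$ does not depend on the parameter, so the likelihood ratios are those of an independent location model with finite Fisher information. This gives A6 and contiguity, and contiguity transfers the divergence to local alternatives.

Finally, code $X_t$ by a Borel injection into $[1,2]$ and multiply the code by an independent fair sign. This gives A1–A3 without affecting the other properties. □

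For maximizers of Lipschitz criteria, the limit in (11) is twelve parameters. For roots with $\gamma<1/13$, condition (1) is insufficient even with one parameter.

The threshold $a_*$ increases with the dimension. If the wide model satisfies (11), then (3) therefore holds in every submodel that meets B2 or B3 with the same $\gamma$ and envelope. It also holds under contiguous alternatives, which is the expansion that the FIC needs.

In the example of part (ii), $\psi(X_t,\theta_0)=Z_t$. The population matrices that enter the FIC are those of a sample mean of independent data, and Corollary 2 of PR assigns every coordinate focus a finite limiting mean squared error. Nevertheless, for at least one coordinate the scaled error of the wide estimator is not tight.

## 6. CONCLUSIONS

For one-point mixing coefficients and the classes B2 and B3, the required exponent grows linearly with the number of parameters, with slope $(1-\gamma)/(4\sigma)$. For maximizers of criteria with a bounded Lipschitz constant, the requirement $a>3$ implicit in (1) can be replaced by $a>\max(1,k/4)$. The constant $1/4$ cannot be lowered. No argument that uses dependence only through $\alpha_n^{(m)}$, for a fixed $m$, can do better.

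## 7. DISCUSSIONS

### 7·1. *Rosenblatt's coefficient*

In Section 4, a fixed number of observations cannot identify the hidden index, but a long stretch of them can. Rosenblatt's coefficient takes such stretches into account, and Theorem 2 cannot be extended to it.

PROPOSITION 1. *Suppose that B1 holds with $\bar\alpha_n$ in place of $\alpha_n$, and that B2 or B3 holds with $\gamma>0$. Then (3) holds for every $k$.*

*Proof.* We use the notation of the proof of Theorem 1. On $U$,

$$|R(x,\theta)|\le CK(x)|\theta|^\sigma,\qquad|R(x,\theta)-R(x,\theta')|\le CK(x)|\theta-\theta'|^\gamma.$$

Apply Lemma A3 with $\eta=\gamma/4$ to the components of $R(\cdot,\theta)/|\theta|^\sigma$, for nonzero $\theta$ in an $n^{-2/\gamma}$-net of polynomial size. Uniformly on $U$,

$$|(P_n-P)R(\cdot,\theta)|\le o_P(n^{-(1-\gamma)/2})(|\theta|+n^{-2})^\sigma+O_P(n^{-2}).$$

This implies (5) with $r_n=n^{-1/2}$, and the proof of Theorem 1(i) applies. □

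### 7·2. *Limitations*

For $\gamma=0$, the threshold is exact on the polynomial scale only. When $k/4>b/(b-2)$, we have shown that $a_n=o(n^{-k/4})$ is necessary and that $\sum_nn^{-1/2}a_n^{2/k}<\infty$ is sufficient. We do not know the exact condition between these.

The criteria in Section 4 are deliberately rough and nonconcave. They limit what a general theorem can assert. They do not indicate a failure of standard smooth or concave procedures.

## APPENDIX

We use two published inequalities. First, let $Y$ and $Y'$ be Euclidean random vectors of norm at most one, measurable with respect to $\mathscr A$ and $\mathscr B$. Then

$$|EY^{\rm T}Y'-(EY)^{\rm T}EY'|\le C\alpha(\mathscr A,\mathscr B), \tag{12}$$

where $C$ does not depend on the dimension (Dehling and Philipp, 1982). Second, martingale differences $d_i$ in $\ell_p$, $p\ge2$, satisfy

$$E\Big|\sum_id_i\Big|_p^2\le(p-1)\sum_iE|d_i|_p^2; \tag{13}$$

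see Pinelis (1994).

Fix $p>\max(4,k/\sigma)$ and set $w(x)=\min(x,x^{4/p})$. This function is increasing and concave, and $w(tx)\le tw(x)$ for $t\ge1$. Sums over $L$ run over $1,2,4,\ldots$.

LEMMA A1. *Under B1, any functions $\xi_1,\ldots,\xi_N$ with $|\xi_j|\le K$ satisfy*

$$n^{1/2}\Big\|\max_j|(P_n-P)\xi_j|\Big\|_2\le CN^{1/p}+C\sum_{L\le n}\{Lw(N^{1/2}\alpha_L)\}^{1/2},$$

*where $C$ does not depend on $n$, $N$ or the functions.*

*Proof.* Let $\xi=(\xi_j)$, $Y_t=\xi(X_t)-P\xi$ and $Y_t^{(L)}=E(Y_t\mid\mathscr G_{t+L})$. Put $y_L=(E|Y_0^{(L)}|_p^2)^{1/2}$. We first show that

$$y_L\le Cw(N^{1/2}\alpha_L)^{1/2}+CN^{1/p}\alpha_L^{1/2-1/b}. \tag{14}$$

Let $A_0=\{K(X_0)\le1\}$ and $A_i=\{2^{i-1}<K(X_0)\le2^i\}$ for $i\ge1$, so that $P(A_i)\le C2^{-ib}$. Define

$$\mu_i=E\{\xi(X_0)1_{A_i}\mid\mathscr G_L\}-E\{\xi(X_0)1_{A_i}\},\qquad\zeta_i=P(A_i\mid\mathscr G_L)-P(A_i).$$

Then $Y_0^{(L)}=\sum_i\mu_i$. Applying (12) with $Y'=\mu_i/|\mu_i|$, read as zero when $\mu_i=0$, gives $E|\mu_i|\le C2^iN^{1/2}\alpha_L$. Moreover,

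$$|\mu_i|_\infty\le C2^i(2^{-ib}+|\zeta_i|),\qquad E\zeta_i^2\le C\min(\alpha_L,2^{-ib}).$$

A vector with $|z|_\infty\le1$ satisfies both $|z|_p^2\le|z|^{4/p}$ and $|z|_p^2\le|z|_4^2\le|z|$. Hence $|z|_\infty\le u$ implies $|z|_p^2\le u^2w(|z|/u)$. On the event $|\zeta_i|\le2^{-ib}$, use this with $u=C2^{i(1-b)}$. Jensen's inequality gives

$$E\big(|\mu_i|_p^2;\ |\zeta_i|\le2^{-ib}\big)\le u^2w(C2^{ib}N^{1/2}\alpha_L)\le C2^{i(2-b)}w(N^{1/2}\alpha_L).$$

On the complementary event, $|\mu_i|_p\le CN^{1/p}2^i|\zeta_i|$. Since $b>2$,

$$\sum_i2^{i(1-b/2)}<\infty,\qquad\sum_i2^i\min(\alpha_L,2^{-ib})^{1/2}\le C\alpha_L^{1/2-1/b}.$$

Minkowski's inequality now proves (14).

Let $L^*$ be the largest power of two not exceeding $n$, and write

$$Y_t=(Y_t-Y_t^{(1)})+\sum_{L<L^*}(Y_t^{(L)}-Y_t^{(2L)})+Y_t^{(L^*)}.$$

We bound the sum over $t\le n$ of each part in $L^2(\ell_p)$. The first part is a reversed martingale difference sequence. By (13), it contributes at most $Cn^{1/2}N^{1/p}$.

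The part indexed by $L$ is a reversed martingale difference sequence along each residue class modulo $L$. There are $L$ classes, each with at most $2n/L$ terms, so it contributes at most $C(nL)^{1/2}y_L$.

The last part contributes at most $ny_{L^*}\le(2nL^*)^{1/2}y_{L^*}$. To finish, insert (14) and note that $\sum_LL^{1/2}\alpha_L^{1/2-1/b}<\infty$ by B1. □

Call a function $F(x,h)$, $h\in[-1,1]^k$, *admissible* if $|F|\le K(x)$ and the following holds. When $\sigma\le1$, $F(x,\cdot)$ has $\sigma$-Hölder constant at most $K(x)$. When $\sigma>1$, its gradient is bounded by $K(x)$ and has $(\sigma-1)$-Hölder constant at most $K(x)$.

THEOREM A1. *Under B1, $E\sup_h|(P_n-P)F(\cdot,h)|\le C\rho_n$, uniformly over admissible $F$. If also $\rho_n=O(n^{-1/2})$, and admissible functions $F_n$ satisfy $\sup_h|F_n(x,h)|\to0$ for almost every $x$, then $E\sup_h|(P_n-P)F_n(\cdot,h)|=o(n^{-1/2})$.*

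*Proof.* At level $l\ge0$, divide the cube into $2^{kl}$ dyadic cubes. Attach to each the Taylor polynomial of $F(x,\cdot)$ at its centre, of degree zero if $\sigma\le1$ and of degree one otherwise. Express the difference between the polynomials of a cube and its parent in coordinates centred on and scaled to the cube. Its coefficients are bounded by $CK(x)2^{-l\sigma}$. Telescoping over the cubes that contain $h$ gives

$$\sup_h|(P_n-P)F(\cdot,h)|\le C\sum_{l\ge0}2^{-l\sigma}\max_{j\le(k+1)2^{kl}}|(P_n-P)\xi_{l,j}|, \tag{15}$$

where the $\xi_{l,j}$ are the normalized coefficients and $|\xi_{l,j}|\le K$.

Apply Lemma A1 at each level. The first terms are summable because $k/p<\sigma$. For the second terms, we claim that, for $0<\alpha\le1$,

$$\sum_{l\ge0}2^{-l\sigma}w(2^{kl/2}\alpha)^{1/2}\le C(\alpha^{2\sigma/k}+\alpha^{1/2-1/b}). \tag{16}$$

When $2^{kl/2}\alpha\ge1$, the terms equal $\alpha^{2/p}2^{-l(\sigma-k/p)}$, and they sum to at most $C\alpha^{2\sigma/k}$. The remaining terms equal $\alpha^{1/2}2^{l(k/4-\sigma)}$. They sum to at most $C\alpha^{2\sigma/k}$ if $k>4\sigma$, and to at most $C\alpha^{1/2}\log(e/\alpha)$ otherwise. This proves (16).

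Put $\alpha=\alpha_L$ in (16), multiply by $L^{1/2}$ and sum over $L\le n$. By B1 and the monotonicity of $\alpha_t$, the result is at most $Cn^{1/2}\rho_n$. This proves the first assertion.

If $\rho_n=O(n^{-1/2})$, the double series over all $l$ and $L$ converges. The levels $l>l_0$ in (15) then contribute $n^{-1/2}$ times a quantity that tends to zero as $l_0\to\infty$, uniformly in $n$.

Each of the finitely many remaining coefficients of $F_n$ tends to zero almost everywhere. For $\sigma>1$, this uses the fact that equicontinuous gradients tend to zero when the functions tend to zero uniformly. These coefficients are dominated by $K$, so they tend to zero in $L^b$. By (4), their contribution is $o(n^{-1/2})$. □

The last two lemmas are used only for Proposition 1.

LEMMA A2. *Let $Q=2^d$, and let $V_1,\ldots,V_Q$ be random subsets of $\{1,\ldots,N\}$. Suppose that they are determined by the observations in successive time intervals separated by gaps of at least $g$, and that $P(j\in V_i)\le\pi$ for all $i,j$. Then*

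$$P(V_1\cap\cdots\cap V_Q\ne\emptyset)\le CQN^{1/d}(\pi+\bar\alpha_g).$$

*Proof.* Form the intersection along a binary tree of height $d$, joining consecutive groups. At a node that joins sets $V$ and $V'$, let $z=1_V/(\#V)^{1/2}$, with $z=0$ if $V$ is empty, and define $z'$ similarly. By the Cauchy–Schwarz inequality,

$$|Ez|^2\le\sum_jP(j\in V)Ez_j^2\le\pi,$$

and likewise for $z'$. So (12) gives $Ez^{\rm T}z'\le\pi+C\bar\alpha_g$.

By Markov's inequality, $z^{\rm T}z'<N^{-1/d}$ at all $Q-1$ nodes, outside an event of the stated probability. Now $\#(V\cap V')=z^{\rm T}z'(\#V\,\#V')^{1/2}$. By induction, an intersection at height $i\ge1$ has fewer than $N^{1-i/d}$ elements. At height $d$ it is empty. □

LEMMA A3. *Suppose that B1 holds with $\bar\alpha_n$ in place of $\alpha_n$, and fix $D>0$ and $0<\eta<1$. For each $n$, let $\xi_1,\ldots,\xi_N$ satisfy $|\xi_j|\le K$, with $N\le n^D$. Then $\max_j|(P_n-P)\xi_j|=O_P(n^{-1/2+\eta})$.*

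*Proof.* Write $S_I(\xi)=\sum_{t\in I}\{\xi(X_t)-P\xi\}$ for an interval $I$ of length $|I|$. Put $q=b(a+1)/(a+b)$, so that $2<q<a+1$. For $|\xi|\le K$, $x>0$ and $r\ge1$, the Fuk–Nagaev inequality of Rio (2017, Chapter 6) gives

$$P\{|S_I(\xi)|>x\}\le C_r\{(|I|/x^2)^{r/2}+|I|x^{-q}\}.$$

Taking $r=q/\eta$, we obtain, for fixed $c>0$ and $I\subseteq[1,n]$,

$$P\{|S_I(\xi)|>cn^{(1+\eta)/2}\}\le C|I|n^{-q/2}. \tag{17}$$

Choose $d$ with $D/d<q/2-1$, put $Q=2^d$, and choose an integer $\Lambda$ with $\Lambda^\eta\ge4Q$. Split $[1,n]$ into $\Lambda$ nearly equal intervals, and continue for $i^*=\lfloor\tfrac12\log_\Lambda n\rfloor$ generations. The terminal intervals have length of order $n^{1/2}$. Give generation $i$ the threshold $x_i=n^{(1+\eta)/2}(4Q)^{i^*-i}$, so that $x_0\le n^{1/2+\eta}$.

Suppose that $|S_{[1,n]}(\xi_j)|>x_0$ for some $j$. Descend to a child whose absolute sum exceeds its threshold, for as long as this is possible.

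If a terminal interval $I$ is reached, then $S_I(K)+2|I|PK>n^{(1+\eta)/2}$. By (17), the probability that any terminal interval has this property is $O(n^{1-q/2})$.

Otherwise the descent stops at an interval $I$ of some generation $i<i^*$. Its absolute sum exceeds $x_i$, while that of each child is at most $x_i/(4Q)$. At least $2Q$ children must then have absolute sum above $x_i/(2\Lambda)$, and $Q$ of these are pairwise nonadjacent.

There are boundedly many choices of such children. For each choice, apply Lemma A2 to the sets of indices $j$ whose absolute sums exceed $x_i/(2\Lambda)$. By (17), the probability that the descent stops at $I$ for some $j$ is at most

$$CN^{1/d}(|I|n^{-q/2}+|I|^{-a})\le CN^{1/d}|I|n^{-q/2},$$

where we used $|I|\ge cn^{1/2}$ and $q<a+1$. The sum over all intervals is $O(n^{D/d+1-q/2}\log n)$, which tends to zero. □
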